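# Certified Feature Screening in Cox's Model beyond Square-Root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sure screening theorems for Cox's model rest on design conditions that the analyst does not check, and the number of retained covariates is usually fixed by convention. We give a polynomial-time procedure that chooses this number from the data. With a prescribed finite-sample probability, it retains every covariate whose coefficient is at least a given level $b$ in absolute value. The guarantee requires known bounds on the sparsity $q$, on the linear predictor, and on the smallest eigenvalue of a sample covariance matrix of the active covariates. It requires nothing of the inactive covariates. For well-conditioned sub-Gaussian designs with a constant fraction of observed failures, the procedure also discards all inactive covariates once $n\gg q^{3/2}$ and $b\gg n^{-1/2}+q/n$, up to logarithmic factors. Existing efficient checks of sparse eigenvalues need $n$ of order at least $q^2$. For Gaussian designs of large polynomial dimension, we prove that this level $b$ is optimal up to logarithms. Two conditional lower bounds show that polynomial-time procedures cannot improve the exponent $3/2$. One concerns confidence bounds for the missed signal and assumes the bipartite planted clique conjecture. The other concerns sure screening itself and assumes that a certain testing problem is hard; we prove that it is hard for low-degree polynomials.

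*Key words and phrases:* Computational lower bound, Cox's model, data-driven model size, partial likelihood, semidefinite programming, sure screening.

## 1. Introduction

A screening procedure replaces a very large set of covariates by a short list. Later stages of the analysis cannot recover a discarded covariate, so the list must contain the active ones. Fan and Lv (2008) called this the sure screening property and proved it for correlation ranking when the marginal signals are strong enough. Joint procedures replace the marginal condition by conditions on the dependence among the covariates; see Xu and Chen (2014), Zhang, Jiang and Lan (2018), Guo, Zhu and Fan (2020), and Sanyal and Prempeh (2026). These theorems do not tell the analyst whether screening has succeeded on the data at hand.

For the model of Cox (1972), marginal screening was developed by Fan, Feng and Wu (2010) and by Zhao and Li (2012), whose cutoff controls false positives. Yang, Yu, Li and Buu (2016) introduced sure joint screening (SJS), which maximizes the partial likelihood over models of size $m$. They proved sure screening for the global maximizer, assuming that the information matrix is well conditioned on every model of size at most $2m$ that contains the true one. With $n$ subjects, $p$ covariates, $q$ active ones and smallest signal $b$, their conditions also require $b\gg q(\log p/n)^{1/2}$. They noted that their algorithm need not reach the global maximizer. They used $m=[n/\log n]$ in practice and asked for a data-driven choice.

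A data-driven size should be large whenever the design could be hiding an active covariate. The natural way to achieve this is to verify the eigenvalue condition from the data. For linear models, convex relaxations do so when $q$ is at most of order $n^{1/2}$ (d'Aspremont et al., 2007; Juditsky and Nemirovski, 2011). Closest to our aim, Gautier and Tsybakov (2011) used computable bounds of this kind to build confidence sets from a known bound on the sparsity. There is strong evidence that efficient verification of sparse eigenvalues is impossible beyond $n^{1/2}$, even for independent covariates (Wang, Berthet and Plan, 2016; Ding et al., 2021). The confidence intervals of Fang, Ning and Liu (2017) and Yu, Bradic and Samworth (2021) for Cox's model are asymptotic. They assume conditions on the whole design, including its inverse information matrix.

We show that the square-root barrier can be passed if the active covariates are assumed not to be collinear among themselves. The contributions are as follows.

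(a) We construct a polynomial-time screening rule with a data-driven size and a finite-sample guarantee. Its assumptions are three known bounds that involve only the true model. It can start from any sparse estimate computed on separate data, including the output of the SJS algorithm. It also gives a confidence bound for the signal missed by that estimate.

(b) For well-conditioned sub-Gaussian designs, we show that the rule retains only active covariates when $n\gg q^{3/2}$ and $b\gg n^{-1/2}+q/n$, up to logarithms. No sparsity of an inverse matrix is needed.

(c) For Gaussian designs with $p=n^8$, we prove that no valid rule works at a level of smaller order. Under stated hardness hypotheses, we show that computation becomes an obstacle at $q=n^{2/3}$. At that point the best level attainable in polynomial time jumps from $q/n$ to $(q/n)^{1/2}$, up to logarithms.

Section 2 presents the procedure and its properties. Section 3 contains the lower bounds, and Section 4 discusses limitations. All proofs are in the Appendix.

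## 2. Certified screening for Cox's model

Given a covariate vector $\mathbf x\in\mathbb R^p$, let the survival time have hazard
$$h(t\mid\mathbf x)=h_0(t)\exp(\mathbf x^T\beta^*),\tag{2.1}$$
and let it be independent of the censoring time. For $n$ independent subjects we observe $\mathbf x_i$, the follow-up time $Z_i$ and the failure indicator $\delta_i$. Write $s^*$ for the support of $\beta^*$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute entry.

We use the first $N$ failures, with $N$ fixed in advance. Let $t_1<\dots<t_N$ be their times, $(k)$ the subject failing at $t_k$, and $R_k=\{i:Z_i\ge t_k\}$. Let $\pi_{k,\beta}$ be the probability on $R_k$ proportional to $\exp(\mathbf x_i^T\beta)$. Its mean, variance and covariance are denoted by $E_{k,\beta}$, $\mathrm{Var}_{k,\beta}$ and $\mathrm{Cov}_{k,\beta}$. The normalized log partial likelihood is
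$$\ell(\beta)=\frac1N\sum_{k=1}^N\Big[\mathbf x_{(k)}^T\beta-\log\sum_{i\in R_k}\exp(\mathbf x_i^T\beta)\Big].$$
The subjects remaining after the $k$th failure are $I_k=\{i:Z_i>t_k\}$. With $\bar{\mathbf x}$ the mean over $I_N$, put
$$H=\frac1{|I_N|}\sum_{i\in I_N}(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^T .$$

### 2.1 The screening procedure

The analyst supplies numbers $q$, $C_2$ and $\mu>0$ for the following conditions.

(A1) $\|\beta^*\|_0\le q$ and $\max_i|\mathbf x_i^T\beta^*|\le C_2$.

(A2) The principal submatrix of $H$ indexed by $s^*$ has no eigenvalue below $\mu$.

The bound $C_2$ is also assumed by Yang et al. (2016). Condition (A2) is an analogue of their eigenvalue condition for the single model $s^*$. Neither condition mentions an inactive covariate.

Let $\tilde\beta$ be a pilot estimate with $\|\tilde\beta\|_0\le q$, computed from a separate group of subjects. Let $U$ be its support, and let $D$ be the diagonal matrix that projects onto the coordinates outside $U$. Fix a signal level $b>0$, an error level $\alpha\in(0,1)$ and a number $L>0$. If there are fewer than $N$ failures, or if $I_N$ is empty, we retain all covariates and report infinite bounds. Otherwise we proceed as follows.

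**Step 1.** Find the smallest $K\ge0$ for which there are $\tau\ge0$ and a symmetric matrix $\Gamma$ with
$$KH+\Gamma\succeq(1+2q\|\Gamma\|_\infty)I+\tau D(H-\mu I)D.\tag{2.2}$$
This is a semidefinite program. Any feasible $K$ may be used, and $K=\infty$ if there is none.

**Step 2.** Put $B=\max_{i,j}|x_{ij}|$, $\tilde C=\max(C_2,\max_i|\mathbf x_i^T\tilde\beta|)$ and $\hat c=e^{-2\tilde C}|I_N|/n$. Let $\|v\|_{(2q)}$ be the Euclidean norm of the $2q$ entries of $v$ that are largest in absolute value. Compute
$$g=\|\ell'(\tilde\beta)\|_{(2q)}+2B\sqrt{\frac{q\log(2/\alpha)}N},\qquad \hat r=\min\Big\{\frac{Kg}{\hat c},\ \|\tilde\beta\|+\frac{C_2}{\sqrt\mu}\Big\}.$$

**Step 3.** For each $j\le p$ and $k\le N$, let $z_{jk}$ minimize
$$\|\mathrm{Cov}_{k,\tilde\beta}(z,\mathbf x)-e_j\|_\infty$$
over functions $z:R_k\to[-L,L]$, where $e_j$ is the $j$th unit vector. This is a linear program. Ties are broken without using the identity of the failing subject. Let $\bar\epsilon_j$ be the average over $k$ of the minimum values. Compute
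$$\hat\beta_j=\tilde\beta_j+\frac1N\sum_{k=1}^N\{z_{jk}((k))-E_{k,\tilde\beta}z_{jk}\},$$
$$\hat w_j=L\sqrt{\frac{2\log(4p/\alpha)}N}+\big(\sqrt{2q}\,\bar\epsilon_j+2Lg\big)\hat r .$$

**Step 4.** Retain $\hat s=\{j:|\hat\beta_j|+\hat w_j\ge b\}$. The data-driven model size is $\hat m=|\hat s|$.

**Theorem 1.** *Fix arbitrary covariates and an arbitrary pilot with $\|\tilde\beta\|_0\le q$, and assume (2.1) and (A1). There is an event of probability at least $1-\alpha$ on which (A2) implies*
$$\|\beta^*_{U^c}\|\le\|\tilde\beta-\beta^*\|\le\hat r,\qquad|\hat\beta_j-\beta_j^*|\le\hat w_j\quad(1\le j\le p),$$
*and therefore*
$$\{j:|\beta_j^*|\ge b\}\subset\hat s\subset\{j:|\beta^*_j|\ge b-2\hat w_j\}.$$

A poor pilot or an unfavorable design can lengthen the list, but it cannot invalidate the guarantee. Suppose that all nonzero coefficients are at least $b$ in absolute value and that (A1)–(A2) hold with probability tending to one. Letting $\alpha\to0$ then gives the sure screening property, whatever the inactive covariates are.

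**Remark.** Step 3 adapts the bias correction of Javanmard and Montanari (2014). Solving a separate program on each risk set keeps the weights predictable. With $\tau=0$, (2.2) is the dual form of the relaxation of d'Aspremont et al. (2007), applied to the smallest sparse eigenvalue. That version is infeasible for every design when $p\ge2n$ and $q\ge n^{1/2}$. To see this, let $nY$ project onto an $n$-dimensional subspace of the null space of $H$, supported on $2n$ coordinates. Then $\mathrm{tr}\,Y=1$ and $\sum_{j,l}|Y_{jl}|\le2n^{1/2}$. Taking the trace of (2.2) against $Y$ would give $2n^{1/2}\|\Gamma\|_\infty\ge1+2q\|\Gamma\|_\infty$, which is false. The Lagrange multiplier $\tau$, attached to (A2), is therefore essential.

### 2.2 Size of the selected model

We now show that the list is short on regular designs. Let the subjects be identically distributed, let $p\ge n$, and let $c_0,C_0,C_2,t_0$ be positive constants.

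(B1) $\|v^T\mathbf x\|_{\psi_2}\le C_0\|v\|$ for all $v$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

(B2) $Pr(Z>t_0)\ge c_0$, and $\mathrm{Cov}(\mathbf x\mid Z>t)\succeq c_0I$ for $0\le t\le t_0$. Also, $c_0n\le N\le(1-c_0)\,nPr(Z\le t_0,\delta=1)$.

(B3) Condition (A1) holds with probability tending to one.

To obtain a pilot, take an independent sample of size $n$. On that sample, maximize $\ell(\beta)-\lambda\|\beta\|_1$ subject to $\max_i|\mathbf x_i^T\beta|\le C_2$, and keep the $q$ coordinates that are largest in absolute value. Any other $q$-sparse pilot whose error is $O\{(q\log p/n)^{1/2}\}$ with probability tending to one would serve as well.

For comparison we also consider an *exhaustive version* of the procedure. It takes $1/K$ to be the minimum of $v^THv$ over $2q$-sparse unit vectors. Theorem 1 holds for this version too.

**Theorem 2.** *Assume (B1)–(B3) and $q\log^2p=o(n)$. Fix $\mu\in(0,c_0/2]$, let $1/p\le\alpha\le1/2$, and put $a=\log(2/\alpha)$. Take $\lambda$ and $L$ to be sufficiently large constant multiples of $(\log p/n)^{1/2}$ and $(\log p)^{1/2}$. For a constant $A$, the following hold with probability tending to one.*

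*(i) Condition (A2) holds, and $\max_j\hat w_j\le A(aq/n)^{1/2}\log p$.*

*(ii) If $q^{3/2}\log^2p=o(n)$, or if the exhaustive version is used, then*
$$\hat r\le A\sqrt{\frac{aq\log p}n},\qquad\max_j\hat w_j\le A\Big(\frac{\log p}{\sqrt n}+\frac{aq\log^{3/2}p}n\Big).$$

*If $b$ exceeds twice the applicable bound on $\max_j\hat w_j$, then $\{j:|\beta_j^*|\ge b\}\subset\hat s\subset s^*$ with probability at least $1-\alpha-o(1)$.*

The exponent $3/2$ has a simple source. Under (A2), a missed signal can hide only if the pilot's covariates reproduce it. The relevant sampling error is then a $q\times p$ matrix, rather than the error in the whole covariance matrix. Its entries are of order $n^{-1/2}$, but the inner products of its columns fluctuate only by about $q^{1/2}/n$. Inequality (2.2) needs these fluctuations to be smaller than $1/q$.

## 3. Lower bounds

Throughout this section $\theta\in(0,1)$ and $\alpha\in(0,1/2)$ are fixed, and
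$$q=\lceil n^\theta\rceil,\qquad p=n^8,\qquad\nu=\lfloor q/3\rfloor .$$
Let $\mathcal G$ be the class of models (2.1) with the following properties:

- $\mathbf x\sim N(0,\Sigma)$ with $1\le\Sigma_{jj}\le2$, and $\lambda_{\min}(\Sigma_{s^*s^*})\ge1/12$;
- $\|\beta^*\|_0\le q$ and $\mathrm{Var}(\mathbf x^T\beta^*)\le4/\log^2n$;
- the baseline hazard is a constant in $[1/4,1]$;
- the censoring hazard is a function of $\mathbf x$ alone, with values in $[0,1]$.

Let $\mathcal G_0$ be the subclass with $\Sigma=I$. A rule $\hat s$ is *honest at level $b$* if, uniformly over $\mathcal G$, it contains $\{j:|\beta_j^*|\ge b\}$ with probability at least $1-\alpha-o(1)$. It is *uninformative* if
$$\sup_{\mathcal G_0}E|\hat s|\ge\{1-\alpha-o(1)\}p .$$
This is the expected size of the rule that ignores the data and keeps everything with probability $1-\alpha$. The Appendix checks that our procedure, applied to a split sample, is honest at every level, and that Theorem 2 applies on $\mathcal G_0$.

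The first bound places no limit on computation. Its term $q/n$ is the counterpart of a bound of Cai and Guo (2017) for confidence intervals in linear models.

**Theorem 3.** *If $b=o(n^{-1/2}+q/n)$, then every rule that is honest at level $b$ is uninformative.*

For the computational bounds, algorithms may be randomized and use real arithmetic. The *advantage* of a test is its power minus its size.

Consider the following testing problem, a relative of the planted models of Gao, Ma and Zhou (2017) and Ding et al. (2021). Under the null hypothesis we observe $n$ independent $N(0,I_p)$ vectors. Under the alternative their covariance matrix is
$$I+\varrho(uv^T+vu^T),\qquad\varrho=1-n^{-2},\tag{3.1}$$
where $u$ and $v$ are independent random unit vectors, drawn once. With $\omega^2=\nu/(24n)$, the first $\nu$ entries of $v$ are $\pm\{(1-\omega^2)/\nu\}^{1/2}$, the next is $\omega$, and the rest are zero. The vector $u$ has entries $\pm\nu^{-1/2}$ on a uniform $\nu$-subset of $\{\nu+2,\dots,p\}$ and is zero elsewhere. All signs are independent and uniform.

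(H1) For $\theta>2/3$, every polynomial-time test for this problem has advantage $o(1)$.

Hypothesis (H1) is new and unproved. Part (i) below supports it by the low-degree method (Hopkins, 2018), the kind of evidence that Ding et al. (2021) gave for the square-root barrier.

**Theorem 4.** *Let $\theta>2/3$.*

*(i) There is an absolute constant $c>0$ such that, for large $n$, every polynomial $f$ of degree at most $cq^3/n^2$ in the $np$ observed entries satisfies*
$$|E_1f-E_0f|^2\le(q^2/p)\,\mathrm{Var}_0(f).$$
*Here the subscripts $0$ and $1$ refer to the null and the alternative.*

*(ii) Assume (H1), and let $b\le(q/n)^{1/2}/(10\log n)$. Every polynomial-time rule that is honest at level $b$ is uninformative. This remains true when $\mathcal G$ and $\mathcal G_0$ are restricted to models whose nonzero coefficients are all at least $q^{-1/2}/\log n$ in absolute value.*

Table 3.1 combines Theorems 1–4. It gives, up to logarithmic factors, the smallest level at which an honest rule can return at most $q$ covariates with probability at least $1-\alpha-o(1)$ throughout $\mathcal G_0$.

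Table 3.1: Smallest attainable signal level.

| Sparsity exponent | Any rule | Polynomial-time rules |
|---|---|---|
| $0<\theta\le1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1/2<\theta<2/3$ | $q/n$ | $q/n$ |
| $2/3<\theta<1$ | $q/n$ | $(q/n)^{1/2}$, assuming (H1) |

For example, suppose all nonzero coefficients are known to be at least $b=q^{-1/2}/\log n$ in absolute value. If $\theta<2/3$, our rule returns exactly $s^*$ on $\mathcal G_0$ with probability at least $1-\alpha-o(1)$. If $\theta>2/3$ and (H1) holds, every honest polynomial-time rule is uninformative.

For the bound $\hat r$, the same threshold follows from an existing conjecture, the bipartite planted clique conjecture (Brennan and Bresler, 2020). We use it in the following form.

(H2) Let $m_1,m_2$ be polynomially related, and let $k_i=o(m_i^{1/2})$ for $i=1,2$. Consider testing an $m_1\times m_2$ matrix of fair bits against the same matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one. Every polynomial-time test has advantage $o(1)$.

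**Theorem 5.** *Assume (H2), and fix $\theta>2/3$ and $\varepsilon\in(0,1/4)$. Suppose a polynomial-time procedure returns a set $\hat U$ and a number $\hat r$ such that $\|\beta^*_{\hat U^c}\|\le\hat r$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal G$. Then, for some sequence of models in $\mathcal G_0$,*
$$Pr\big\{|\hat U|\le p^{1/2}\ \text{ and }\ \hat r\le q^{-\varepsilon}\min(1,q^{5/4}/n)\big\}\le\alpha+o(1).$$

For small $\varepsilon$, this radius exceeds $(q\log p/n)^{1/2}$ by a power of $n$. By Theorem 2, the pair $(U,\hat r)$ attains the latter order in polynomial time for $\theta<2/3$, and by exhaustive search for every $\theta<1$.

## 4. Discussions

The procedure gives a data-driven model size of the kind sought by Yang et al. (2016). Its validity does not depend on the pilot being a global maximizer, or on the behavior of the inactive covariates.

It has several limitations. It splits the sample and needs the bounds $q$, $C_2$ and $\mu$. Its constants are conservative, the semidefinite program is costly for very large $p$, and we have not studied it numerically. Theorem 2 assumes bounded eigenvalues. This admits autoregressive covariance matrices but excludes compound symmetry with a fixed correlation, for which only Theorem 1 is available. It would be useful to determine the threshold for factor designs, and to derive (H1) from (H2).

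## Appendix

We write $\lesssim$ for inequality up to a constant, and "whp" for "with probability tending to one". We use the following known facts.

(F1) (Azuma, 1967, with Hoeffding's lemma.) Suppose each of $N$ martingale differences lies in a predictable interval of length $2L$. Their average exceeds $x>0$ with probability at most $\exp\{-Nx^2/(2L^2)\}$.

(F2) (Freedman, 1975.) Let a martingale start at zero and have increments bounded by $M$. The probability that it exceeds $x$ while its predictable variation is at most $V$ is at most $\exp\{-x^2/(2V+2Mx)\}$.

(F3) (Rio, 2009.) Martingale differences satisfy $\|\sum_id_i\|_{L^r}^2\le(r-1)\sum_i\|d_i\|_{L^r}^2$ for $r\ge2$.

(F4) Let $\hat V$ be the sample covariance matrix of $n$ independent copies of a vector satisfying (B1), whose covariance $V$ has eigenvalues bounded away from zero. Let $p\ge n$ and $q\log p=o(n)$. Whp, $\frac12v^TVv\le v^T\hat Vv\le2v^TVv$ for all $v$ such that $\|v_{s^c}\|_1\le3\|v_s\|_1$ for some $|s|\le q$ (Rudelson and Zhou, 2013). These include all $2q$-sparse vectors. Centering at the sample mean is harmless, because $\|\bar{\mathbf x}-E\mathbf x\|_\infty^2\|v\|_1^2\lesssim(q\log p/n)\|v\|^2$ whp. For fixed unit vectors $u,v$, Bernstein's inequality gives $|u^T(\hat V-V)v|\lesssim(\log p/n)^{1/2}$ with probability at least $1-p^{-4}$.

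(F5) The overlap $O$ of two independent uniform $k$-subsets of an $m$-set has $j$th factorial moment at most $(k^2/m)^j$. Hence $Ee^{tO}\le\exp\{(e^t-1)k^2/m\}$ for $t\ge0$.

**Proof of Theorem 1.** Given $t_k$ and the history strictly before it, the label $(k)$ has law $\pi_{k,\beta^*}$. Thus, if $z_k$ is a function determined by that history, the variables $z_k((k))-E_{k,\beta^*}z_k$ are martingale differences. We set them to zero when there is no $k$th failure.

Put $\Delta=\beta^*-\tilde\beta$ and $d(i)=\mathbf x_i^T\Delta$. The vector $\Delta$ is nonrandom and $2q$-sparse, so $|d(i)|\le B(2q)^{1/2}\|\Delta\|$. By (F1), the following hold together with probability at least $1-\alpha$:
$$-\Delta^T\ell'(\beta^*)\le2B\{q\log(2/\alpha)/N\}^{1/2}\|\Delta\|,\tag{A.1}$$
$$\max_j\Big|\frac1N\sum_k\{z_{jk}((k))-E_{k,\beta^*}z_{jk}\}\Big|\le L\{2\log(4p/\alpha)/N\}^{1/2}.\tag{A.2}$$
Work on this event and assume (A2).

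The vector $D\Delta=D\beta^*$ is supported in $s^*$, so $\Delta^TD(H-\mu I)D\Delta\ge0$. Also $\Delta^T\Gamma\Delta\le\|\Gamma\|_\infty\|\Delta\|_1^2\le2q\|\Gamma\|_\infty\|\Delta\|^2$. If $K<\infty$, (2.2) therefore gives
$$\|\Delta\|^2\le K\Delta^TH\Delta.\tag{A.3}$$
In the exhaustive version, (A.3) holds by definition.

Let $\beta_s=\tilde\beta+s\Delta$ for $0\le s\le1$, and put
$$Q=\frac1N\sum_k\int_0^1\mathrm{Var}_{k,\beta_s}(d)\,ds=\Delta^T\{\ell'(\tilde\beta)-\ell'(\beta^*)\}.$$
By (A.1), $Q\le g\|\Delta\|$. Since $\pi_{k,\beta_s}(i)\ge e^{-2\tilde C}/n$ on $R_k\supset I_N$,
$$\mathrm{Var}_{k,\beta_s}(d)\ge\frac{e^{-2\tilde C}}n\min_y\sum_{i\in I_N}\{d(i)-y\}^2=\hat c\,\Delta^TH\Delta.\tag{A.4}$$
Together with (A.3), these bounds give $\|\Delta\|\le Kg/\hat c$. Moreover $\mu\|\beta^*\|^2\le\beta^{*T}H\beta^*\le C_2^2$. Hence $\|\Delta\|\le\hat r$ and $Q\le g\hat r$.

For $z=z_{jk}$, put $\phi(s)=E_{k,\beta_s}z$. Then $\phi'(0)=\mathrm{Cov}_{k,\tilde\beta}(z,\mathbf x)^T\Delta$, and
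$$|\phi''(s)|=\big|E_{k,\beta_s}\{(z-E_{k,\beta_s}z)(d-E_{k,\beta_s}d)^2\}\big|\le2L\,\mathrm{Var}_{k,\beta_s}(d).$$
Taylor's formula, averaged over $k$, yields
$$\Big|\frac1N\sum_k(E_{k,\beta^*}-E_{k,\tilde\beta})z_{jk}-\Delta_j\Big|\le\bar\epsilon_j\|\Delta\|_1+2LQ\le(\sqrt{2q}\,\bar\epsilon_j+2Lg)\hat r .$$
Adding (A.2) gives $|\hat\beta_j-\beta_j^*|\le\hat w_j$. The two inclusions follow from Step 4. ∎

The next lemma is the main step toward Theorem 2.

**Lemma 1.** *Let $H$ be the sample covariance matrix of $n$ independent copies of a vector that satisfies (B1) and has covariance $V\succeq c_0I$. Let $U$ be nonrandom with $|U|\le q$, and fix $\mu>0$. If $p\ge n$ and $q^{3/2}\log^2p=o(n)$, then whp (2.2) has a solution with $K,\tau\lesssim1$ for which the left side exceeds the right side by at least $I$.*

*Proof.* We may assume $E\mathbf x=0$. Let $\Theta$ consist of the rows of $V^{-1}$ indexed by $U$, so that $\Theta Vv=v_U$. Put $y_i=\Theta\mathbf x_i$ and
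$$F=\Theta(H-V)=F_0-\bar y\bar{\mathbf x}^T,\qquad F_0=\frac1n\sum_i(y_i\mathbf x_i^T-\Theta V).$$

Fix $v$ with $\|v\|\le2$. Let $\xi_i=y_i\mathbf x_i^Tv-\Theta Vv$ and $S_i=\xi_1+\dots+\xi_i$, so that $F_0v=S_n/n$. For each unit vector $u$, the variable $u^T\xi_i$ is centered and has bounded subexponential norm. Take $r=4\log p$. Minkowski's inequality over the at most $q$ coordinates and Bernstein's inequality give
$$\big\|\,\|\xi_i\|^2\big\|_{L^r}\lesssim qr^2,\qquad\big\|\,\|S_i\|\,\big\|_{L^r}\lesssim(qnr)^{1/2}.$$
The variable $\|S_n\|^2-E\|S_n\|^2$ is the sum of the martingale differences
$$d_i=2S_{i-1}^T\xi_i+\|\xi_i\|^2-E\|\xi_i\|^2 .$$
Conditioning on $S_{i-1}$ and using $qr\le n$, we get
$$\|d_i\|_{L^r}\lesssim r(qnr)^{1/2}+qr^2\lesssim r^{3/2}(qn)^{1/2}.$$
By (F3) and Markov's inequality, with probability at least $1-p^{-4}$,
$$\big|\|F_0v\|^2-E\|F_0v\|^2\big|\lesssim q^{1/2}\log^2p/n .$$

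Apply this to all $v=e_j\pm e_l$ and polarize. Whp, every entry of $F_0^TF_0-E(F_0^TF_0)$ is $O(q^{1/2}\log^2p/n)$. For every $v$ we have $E\|F_0v\|^2\lesssim(q/n)\|v\|^2$. Whp the entries of $\|\bar y\|^2\bar{\mathbf x}\bar{\mathbf x}^T$ are $O(q\log^2p/n^2)$. Since $F^TF\preceq2F_0^TF_0+2\|\bar y\|^2\bar{\mathbf x}\bar{\mathbf x}^T$, there is whp a symmetric $\Gamma_0$ with
$$F^TF\preceq o(1)I+\Gamma_0,\qquad q\|\Gamma_0\|_\infty=o(1).\tag{A.5}$$

The matrices $\Theta H\Theta^T$ and $H_{UU}$ are sample covariance matrices of sub-Gaussian vectors of dimension $o(n)$. Their norms are therefore bounded whp. Let $P=I-D$. The identities $v_U=\Theta Hv-Fv$ and $Dv=v-Pv$ give, for a constant $c_1$,
$$P\preceq c_1H+2F^TF,\qquad DHD\preceq2H+c_1P.$$
Take $\tau=3/\mu$. For constants $K$ and $c_2$,
$$3I+\tau D(H-\mu I)D=\tau DHD+3P\preceq KH+c_2F^TF.$$
By (A.5), the choice $\Gamma=c_2\Gamma_0$ proves the lemma. ∎

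The solution in Lemma 1 is bounded and strictly feasible. A standard semidefinite solver therefore finds a feasible $K\lesssim1$ in polynomial time.

**Proof of Theorem 2.** By (B1)–(B3), whp $t_N\le t_0$, $|I_N|\ge c_0n/2$, $B\lesssim(\log p)^{1/2}$, and (A1) holds.

We will use the following conditioning. Fix $k$, and condition on $t_k$, on $I_k$ and on the data of the subjects outside $I_k$. The only restriction on the subjects in $I_k$ is that $Z_i>t_k$. Their covariates are thus independent, with the law of $\mathbf x$ given $Z>t_k$. When $t_k\le t_0$, this law has bounded sub-Gaussian constant and covariance $V_k\succeq c_0I$. So (F4) applies to the sample covariance matrix $\hat V_k$ over $I_k$. In particular it applies to $H=\hat V_N$. This gives (A2), and it gives $K\le2/c_0$ for the exhaustive version.

For any $\beta$ with $\max_i|\mathbf x_i^T\beta|\le C_2+1$, the weights $\pi_{k,\beta}(i)$ are of exact order $1/n$. Applying (F4) to the full sample gives, whp,
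$$\mathrm{Var}_{k,\beta}(v^T\mathbf x)\lesssim\|v\|^2\tag{A.6}$$
for all such $\beta$, all $k$ and all $2q$-sparse $v$. Conditionally on the covariates, each coordinate of $N\ell'(\beta^*)$ is a martingale with increments at most $2B$. By (F2) and (A.6), whp
$$\|\ell'(\beta^*)\|_\infty\lesssim(\log p/n)^{1/2}.\tag{A.7}$$

*The pilot.* This is the usual lasso argument; see Huang et al. (2013). Apply the preceding facts to the pilot sample, and let $\beta^*+v$ be the penalized maximizer. Whp $\beta^*$ is feasible and $\lambda\ge2\|\ell'(\beta^*)\|_\infty$. Optimality and the argument for (A.4) give, for a constant $c>0$,
$$c\,v^THv\le\tfrac32\lambda\|v_{s^*}\|_1-\tfrac12\lambda\|v_{s^{*c}}\|_1.$$
Thus (F4) applies to $v$, and $\|v\|\lesssim q^{1/2}\lambda$. Keeping the $q$ largest coordinates at most doubles the error. Hence whp $\Delta=\beta^*-\tilde\beta$ satisfies $\|\Delta\|\lesssim(q\log p/n)^{1/2}$. From now on we condition on such a pilot.

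*The radius.* By independence and (B1), whp $\max_i|\mathbf x_i^T\Delta|\lesssim\|\Delta\|(\log n)^{1/2}=o(1)$. So $\hat c\gtrsim1$, and (A.6) holds along the segment from $\tilde\beta$ to $\beta^*$. For a $2q$-sparse unit vector $v$, the Cauchy–Schwarz inequality gives
$$v^T\{\ell'(\tilde\beta)-\ell'(\beta^*)\}=\frac1N\sum_k\int_0^1\mathrm{Cov}_{k,\beta_s}(v^T\mathbf x,\Delta^T\mathbf x)\,ds\lesssim\|\Delta\|.$$
With (A.7), this shows that $g\lesssim(aq\log p/n)^{1/2}$. In all cases $\hat r\le\|\Delta\|+2C_2\mu^{-1/2}\lesssim1$. In case (ii) we have $K\lesssim1$, either by the bound for the exhaustive version or by Lemma 1 applied conditionally to $I_N$. Then $\hat r\lesssim g$.

*The widths.* Let $\bar{\mathbf x}_k$ be the mean over $I_k$. Define
$$z(i)=\frac{e_j^TV_k^{-1}(\mathbf x_i-\bar{\mathbf x}_k)}{|I_k|\,\pi_{k,\tilde\beta}(i)}\quad(i\in I_k),\qquad z(i)=0\quad(i\in R_k\setminus I_k).$$
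Then $E_{k,\tilde\beta}z=0$ and $\mathrm{Cov}_{k,\tilde\beta}(z,\mathbf x)=\hat V_kV_k^{-1}e_j$. By sub-Gaussian tails, (F4) and a union bound, whp for all $j$ and $k$,
$$\max_i|z(i)|\lesssim(\log p)^{1/2},\qquad\|\hat V_kV_k^{-1}e_j-e_j\|_\infty\lesssim(\log p/n)^{1/2}.$$
This $z$ only bounds the value of the linear program, so it need not be predictable. We conclude that $\max_j\bar\epsilon_j\lesssim(\log p/n)^{1/2}$. Therefore
$$\max_j\hat w_j\lesssim n^{-1/2}\log p+\hat r\,(aq/n)^{1/2}\log p .$$
The two bounds on $\hat r$ give (i) and (ii). The final assertion follows from Theorem 1. ∎

**The procedure on $\mathcal G$.** Take $C_2=1$, $t_0=1/3$ and $N=\lfloor n/20\rfloor$. Uniformly over $\mathcal G$, (A1) holds whp, $Pr(Z>t_0)\ge e^{-2/3}-o(1)$, and
$$Pr(Z\le t_0,\delta=1)\ge(1-e^{-2/3})/8-o(1)>0.06 .$$
Conditioning a standard normal vector on an event of probability at least $1/2$ at most doubles its density. The vector stays sub-Gaussian, and the variances of its unit projections stay above an absolute constant. This gives (B1)–(B3) on $\mathcal G_0$.

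On $\mathcal G$, apply the same observation to $\Sigma_{s^*s^*}^{-1/2}\mathbf x_{s^*}$, which has dimension $o(n)$. With the conditioning used in the proof of Theorem 2, it shows that (A2) holds whp for an absolute constant $\mu$. Honesty follows from Theorem 1.

For the lower bounds we need two ways of changing $\beta^*$ without visibly changing the data. The first is elementary. Exponential laws with rates $e^\eta$ and $e^{\eta'}$ have Hellinger affinity $1/\cosh\{(\eta-\eta')/2\}\ge e^{-(\eta-\eta')^2/8}$. So for two uncensored models with the same design and the same constant baseline hazard,
$$nE\{\mathbf x^T(\beta-\beta')\}^2\to0\quad\Longrightarrow\quad\text{the total variation distance between the samples tends to }0.\tag{A.8}$$
The second adapts the sparse mixture method (Ingster, Tsybakov and Verzelen, 2010). Call a model *balanced* if its censoring hazard is $(1-\text{failure hazard})_+$.

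**Lemma 2.** *Let $\mathbf x$ be centered Gaussian. Let $\eta_0$ and $\zeta_j$, $j\in G$, be linear functions of $\mathbf x$, where $|G|=q^3$. Assume that $\mathrm{Var}(\eta_0)\le1/\log^2n$, and that the $\zeta_j$ are independent standard normal variables, independent of $\eta_0$. For a $\nu$-subset $M$ of $G$, put $d_M=\gamma\sum_{j\in M}\zeta_j$, where $0<\gamma\le n^{-1/2}$. Let $P_0$ and $P_M$ be the laws of $n$ observations from the balanced models with failure hazards $e^{\eta_0}/2$ and $he^{\eta_0+d_M}$. For a suitable constant $h=1/2+o(1)$, the average of $P_M$ over $M$ is within $o(1)$ of $P_0$ in total variation.*

*Proof.* Put $1/(2h)=E\min(e^{d_M},3/2)$ and $\psi(d)=2h\min(e^d,3/2)$. Then $E\psi(d_M)=1$, and $h\to1/2$ because $\nu\gamma^2\to0$.

For each $M$, whp all $|\eta_{0i}|$ and $|d_{Mi}|$ are at most $0.1$. On this event, under both models, $Z_i$ is standard exponential and independent of $\delta_i$ given the covariates. The indicator $\delta_i$ is Bernoulli, with mean $\pi_i=e^{\eta_{0i}}/2$ under $P_0$ and $\pi_i\psi(d_{Mi})$ under $P_M$. At a cost of $o(1)$, we may condition on values $|\eta_{0i}|\le0.1$ and use this description for all values of $d_{Mi}$. This is legitimate because $\pi_i\psi<1$ for large $n$.

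The likelihood ratios $\mathcal L_M$ then satisfy
$$E_0(\mathcal L_M\mathcal L_{M'})=\prod_i\Big[1+\frac{\pi_i}{1-\pi_i}\mathrm{Cov}\{\psi(d_M),\psi(d_{M'})\}\Big].$$
The function $\psi$ has Lipschitz constant $3/2+o(1)$. By the Gaussian covariance identity, the covariance above lies between $0$ and $3\gamma^2|M\cap M'|$. Since $\pi_i/(1-\pi_i)<4/3$, the product is at most $e^{4|M\cap M'|}$. As $\nu^2/q^3\to0$, (F5) shows that the chi-squared divergence of the mixture tends to zero. ∎

**Proof of Theorem 3.** It suffices to find a model in $\mathcal G_0$ under which each index $l$ is retained with probability at least $1-\alpha-o(1)$, uniformly in $l$.

If $\theta\le1/2$, then $nb^2\to0$. Compare the uncensored models with $\Sigma=I$, $h_0=1$ and coefficients $0$ and $be_l$. The claim follows from (A.8) and honesty.

If $\theta>1/2$, take the balanced model with $\Sigma=I$, $\beta^*=0$ and $h_0=1/2$. Fix $l$ and draw a uniform $q^3$-subset $G$ of the other indices. Modify the design by setting $x_j=n^{-1/2}x_l+\zeta_j$ for $j\in G$, with independent standard normal $\zeta_j$.

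Condition on the $l$th column, whose squared norm is whp at most $2n$. The likelihood ratios for two sets $G,G'$ then have inner product at most $e^{2|G\cap G'|}$. Since $q^6/p\to0$, (F5) shows that the modification changes the law of the data by $o(1)$.

Next apply Lemma 2 with $\eta_0=0$ and $\gamma=n^{-1/2}$. The law of the data is within $o(1)$ of a mixture of Cox models with coefficients $\gamma\mathbf 1_M-(\nu/n)e_l$. For $u$ supported on $M$,
$$\mathrm{Var}(yx_l+u^T\mathbf x)=(y+n^{-1/2}\mathbf 1^Tu)^2+\|u\|^2\ge(y^2+\|u\|^2)/3 .$$
The linear predictor has variance $\nu/n$, so these models belong to $\mathcal G$. Their $l$th coefficient has absolute value $\nu/n\ge b$ for large $n$. Honesty gives the claim. ∎

**Proof of Theorem 4.** (i) Let $\mathsf h_m$ be the normalized Hermite polynomials. By Mehler's formula, the likelihood ratio given $(u,v)$ is
$$\prod_{i=1}^n\sum_{m\ge0}\varrho^m\,\mathsf h_m(u^T\mathbf x_i)\,\mathsf h_m(v^T\mathbf x_i).$$
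Terms whose indices sum to $d$ lie in the Hermite space of degree $2d$. Let $(u',v')$ be an independent copy of $(u,v)$. The vectors $u,u'$ use different coordinates from $v,v'$. Hence the projection of the averaged likelihood ratio onto polynomials of degree at most $2d_0$ has variance
$$\sum_{d=1}^{d_0}\binom{n+d-1}{d}\varrho^{2d}\,E(u^Tu')^d\,E(v^Tv')^d.\tag{A.9}$$
Take $d_0=\lfloor\nu^3/(24n)^2\rfloor$, which is at most $n$. The odd terms vanish by the symmetry of $u$.

Let $d$ be even. The inequalities of Minkowski and Khintchine give
$$E(v^Tv')^d\le\{\omega^2+(d/\nu)^{1/2}\}^d\le\{\nu/(12n)\}^d .$$
Let $O$ be the overlap of the supports of $u$ and $u'$, and put $p'=p-\nu-1$. Khintchine's inequality gives $E(u^Tu')^d\le\nu^{-d}d^{d/2}EO^{d/2}$. Expand $O^{d/2}$ in falling factorials. The coefficients sum to a Bell number, which is at most $d^{d/2}$. Since $\nu^2\le p'$, (F5) gives
$$E(u^Tu')^d\le(\nu^2/p')(d/\nu)^d .$$
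The binomial coefficient is at most $(2en/d)^d$. So (A.9) is at most $(\nu^2/p')\sum_{d\ge2}(e/6)^d\le q^2/p$. The Cauchy–Schwarz inequality completes the proof of (i).

(ii) Put $t=1/\log n$. Let $\beta^*$ equal $t\{(1-\omega^2)/\nu\}^{1/2}$ on the first $\nu$ coordinates and zero elsewhere. Given an instance of the testing problem, simulate uncensored survival times with hazard $\exp(\mathbf x_i^T\beta^*)$. Randomly permute the columns after the $\nu$th, and run the screening rule. Reject the null hypothesis if the original column $\nu+1$ is retained.

Under the null, the data follow a model in $\mathcal G_0$, and the position of that column is uniform and independent of the data. The size of the test is thus at most $E|\hat s|/(p-\nu)$.

Under the alternative, put $\beta'=\beta^*+t(u-v)$. The variable $\mathbf x^T(\beta'-\beta^*)$ has variance $2t^2/n^2$. By (A.8), the law of the data is within $o(1)$ of the Cox model with coefficient $\beta'$.

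We check that this model lies in $\mathcal G$. Its linear predictor has variance at most $4t^2$, and its support has at most $2\nu+1\le q$ elements. Among the first $\nu$ coordinates, $\beta'$ vanishes exactly where $v$ is positive. Whp the restriction of $v$ to the support of $\beta'$ therefore has norm at most $0.8$. By (3.1), the active block then has smallest eigenvalue at least $0.2$.

Finally, $|\beta'_{\nu+1}|=t\omega\ge b$ for large $n$. By honesty, the test has power at least $1-\alpha-o(1)$. Hypothesis (H1) forces $E|\hat s|\ge\{1-\alpha-o(1)\}p$ under the null. For large $n$, all nonzero entries of $\beta^*$ and $\beta'$ are at least $tq^{-1/2}$ in absolute value, which proves the last assertion. ∎

**Proof of Theorem 5.** We turn the procedure into a test for the problem in (H2). Converting bits to Gaussian variables follows Ma and Wu (2015). Spreading the planted rows by a rotation follows Brennan and Bresler (2020).

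*Parameters.* Put $\kappa=\lceil q^{1/2-\varepsilon}\rceil$. Choose powers of two $q_0$ and $J$ with $q/4<q_0\le q/2$ and $\kappa\log n\le J<2\kappa\log n$. The input is a $q_0\times(p-q_0)$ matrix of bits. Under the alternative it has a planted row set $A$ of size $\kappa$ and a planted column set $G$ of size $q^3$. These sizes satisfy the requirements of (H2).

Let $\Omega$ be the $q_0\times q_0$ orthogonal matrix with $J$ diagonal blocks, each a normalized Sylvester–Hadamard matrix. Its nonzero entries are $\pm(J/q_0)^{1/2}$, and in each column at least half of them are positive. Let $S_1$ and $S_2$ be the first and second halves of $\{1,\dots,q_0\}$. Put
$$m_0=\frac1{\log n},\qquad\rho=\frac{m_0}{2\sqrt n},\qquad\gamma=\frac{\min(1,n/q^{5/4})}{\sqrt n},\qquad\beta^*=\nu\gamma\rho\sqrt{\frac J{q_0}}\;\mathbf 1_{S_1}.$$
Then
$$\nu\gamma\rho\,\kappa^{1/2}\asymp q^{-\varepsilon/2}\min(1,q^{5/4}/n)/\log n.\tag{A.10}$$
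In particular, $\|\beta^*\|^2=(\nu\gamma\rho)^2J/2$ tends to zero at a polynomial rate.

*The design.* Let $\varphi$ be the standard normal density. Let $f_1$ be the $N(m_0,1)$ density conditioned on $|y|\le(\log n)/2$. For large $n$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Replace each bit $e$ by an independent draw from $f_e$, using rejection sampling, and call the result $Y$.

Under the null, $Y$ has independent standard normal entries. Under the alternative, its law is within $o(1)$ of that of $m_0\mathbf 1_A\mathbf 1_G^T$ plus such a matrix. Indeed, the truncation error per entry is $\exp(-c\log^2n)$ for some $c>0$.

Draw independent standard normal matrices $X_0$ and $W$ of sizes $n\times q_0$ and $n\times(p-q_0)$. Put $\Phi=X_0\Omega/(2\sqrt n)$. Whp $\|\Phi\|\le1$; otherwise the test may answer arbitrarily. Define
$$X=\big[\,X_0,\ \ \Phi Y+(I-\Phi\Phi^T)^{1/2}W\,\big].$$
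Up to $o(1)$ in total variation, the rows of $X$ are independent $N(0,I)$ vectors under the null. Under the alternative, given $A$ and $G$, they differ only in that
$$x_j=\rho\,v^T\mathbf x_{1:q_0}+\zeta_j\quad(j\in G),\qquad v=\Omega\mathbf 1_A .$$
Here the $\zeta_j$ are independent standard normal variables, independent of $\mathbf x_{1:q_0}$.

*The test.* Simulate responses from the balanced model with failure hazard $\exp(\mathbf x^T\beta^*)/2$. Randomly permute the columns outside $S_1$, run the procedure, and return to the original labels. Put $r_0=q^{-\varepsilon}\min(1,q^{5/4}/n)$. Accept the null hypothesis if $\hat U\cap S_2=\emptyset$ and $\hat r\le r_0$.

Under the null, the data follow a model in $\mathcal G_0$ up to $o(1)$. The position of $S_2$ is uniform and independent of the data. A set of size at most $p^{1/2}$ meets it with probability $O(qp^{-1/2})$. So the acceptance probability is at least
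$$Pr(|\hat U|\le p^{1/2},\ \hat r\le r_0)-o(1).\tag{A.11}$$

Under the alternative, Lemma 2 shows that the law of the data is within $o(1)$ of a mixture of balanced Cox models with coefficients
$$\beta'=\beta^*-\nu\gamma\rho\,v+\gamma\mathbf 1_M,\qquad M\subset G,\quad|M|=\nu .$$
We check that these models lie in $\mathcal G$. The expected number of elements of $A$ that share a block of $\Omega$ with another element is at most $\kappa^2/J=o(\kappa)$. Whp, therefore, at least $\kappa/3$ blocks in $S_1$ contain exactly one element of $A$, and $|A\cap S_2|\ge\kappa/3$.

Let $S_0$ consist of the coordinates of those blocks at which $v$ is positive. Then $\beta'$ vanishes on $S_0$, and $\|v_{S_0}\|^2\ge\kappa/6$, while $\|v\|^2=\kappa$. Take $y$ supported on $S'=\{1,\dots,q_0\}\setminus S_0$ and $u$ supported on $M$. With $\sigma=\rho\mathbf 1^Tu$,
$$\mathrm{Var}\{(y+u)^T\mathbf x\}=\|y+\sigma v_{S'}\|^2+\sigma^2\|v_{S_0}\|^2+\|u\|^2\ge\frac{\|y\|^2+\|u\|^2}{12}.$$
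The inequality uses $\|y\|^2\le2\|y+\sigma v_{S'}\|^2+2\sigma^2\kappa$. The covariates have variances between $1$ and $1+\rho^2\kappa\le2$. The linear predictor has variance $\|\beta^*\|^2+\nu\gamma^2=o(1/\log^2n)$. So these models belong to $\mathcal G$.

By (A.10), for large $n$,
$$\|\beta'_{S_2}\|=\nu\gamma\rho\,|A\cap S_2|^{1/2}>r_0 .$$
Acceptance thus implies $\|\beta'_{\hat U^c}\|>\hat r$, which has probability at most $\alpha+o(1)$. By (H2), the acceptance probability under the null is also at most $\alpha+o(1)$. The theorem follows from (A.11). ∎
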